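# On Sparse Representation in Kronecker Powers of a Pair of Bases

Claude

*Autonomous unpublished manuscript*

**Abstract**—Feuer and Nemirovski showed that Kronecker powers of the $2\times2$ Hadamard matrix attain the coherence bound for $l_1$ recovery in a pair of orthonormal bases. We ask what happens for Kronecker powers of other orthogonal matrices. For the $n$th power of a plane rotation by a fixed angle $0<\theta\le\pi/4$, we prove that the logarithm of the recovery threshold is, for large $n$, within absolute constant factors of $n\theta\log(1/\theta)$. As $\theta\to0$, this exceeds by unbounded factors the exponents that coherence, restricted isometry, or the Juditsky–Nemirovski condition can certify. The same order holds, for small $\theta$, for powers of $e^{\theta G}$, where $G$ is any fixed real skew-symmetric matrix without a zero column. We do not determine the leading constant as $\theta\to0$. For plane rotations it lies between $1/36$ and $1/2-1/\pi$.

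**Index Terms**—Basis pursuit, Kronecker product, sparse representation, uncertainty principle.

## I. INTRODUCTION

Let $U$ be an orthogonal $N\times N$ matrix and let $D=[I,-U^T]$. Up to a change of coordinates, every pair of orthonormal bases has this form. For a signal $S\in\mathbb R^N$, Feuer and Nemirovski (FN) [1] compare the problems

$$(P_0)\quad \text{minimize } \|\gamma\|_0 \text{ subject to } S=D\gamma,$$

$$(P_1)\quad \text{minimize } \|\gamma\|_1 \text{ subject to } S=D\gamma.$$

Denote by $L(U)$ the largest $L$ such that every $\gamma$ with $\|\gamma\|_0\le L$ is the unique solution of $(P_1)$ for $S=D\gamma$. Such a $\gamma$ also solves $(P_0)$ uniquely.

The null vectors of $D$ are the vectors $x=(v,Uv)$. As in [1], let $S_L(x)$ be the sum of the $L$ largest moduli of entries of $x$, and put $\Theta_L(x)=S_L(x)/\|x\|_1$. Then

$$L\le L(U)\iff \Theta_L(x)<\tfrac12\ \text{ for all null vectors } x\ne0. \tag{1}$$

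This is [1, Proposition 2]; see [4, Theorem 4.5] for unrestricted $L$. Improving on Donoho and Huo [3], Elad and Bruckstein (EB) obtained the following bound, and FN proved it sharp.

**Theorem 1** [1], [2]: Let $M=\max_{i,j}|U_{ij}|$. Every integer $L<(\sqrt2-0.5)/M$ satisfies $L\le L(U)$, and the constant $\sqrt2-0.5$ cannot be increased.

The extremal matrices in [1] are Kronecker powers of one member, $\theta=\pi/4$, of the family

$$R_\theta=\begin{bmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{bmatrix},\qquad 0\le\theta\le\pi/4 .$$

Up to signed permutations of rows and columns, which do not affect our problem, this family contains every orthogonal $2\times2$ matrix. What does the construction produce when it starts from a different matrix $V$? With natural logarithms, define

$$\tau_-(V)=\liminf_{n\to\infty}\frac{\log L(V^{\otimes n})}{n},\qquad \tau_+(V)=\limsup_{n\to\infty}\frac{\log L(V^{\otimes n})}{n}.$$

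We know of no earlier study of these exponents. Dragotti and Lu [5] adapted the FN example to the Fourier basis. Kronecker compressed sensing [6], [7] treats dictionaries that are themselves Kronecker products, whereas here only each of the two bases is one.

General-purpose criteria do give lower bounds. For $V=R_\theta$ and $\theta\to0$ they compare with our result as follows (see Proposition 5).

| Criterion | Exponent |
|---|---|
| Coherence (Theorem 1) | $(1+o(1))\,\theta^2/2$ |
| Restricted isometry | at most $(1+o(1))\,(\theta^2/2)\log(1/\theta)$ |
| Juditsky–Nemirovski condition [8] | at most $(1+o(1))\,\theta/2$ |
| Actual threshold of $(P_1)$ (Theorem 6) | of order $\theta\log(1/\theta)$ |
| Uniqueness in $(P_0)$ | at least $\frac12\log2$ |

The main step is an uncertainty inequality relating $\|v\|_p$, $\|v\|_1$ and $\|V^{\otimes n}v\|_1$. Operator norms from $l_p$ to $l_q$, $p\le q$, multiply under Kronecker products [9]. This underlies the additivity of entropic uncertainty relations [10], [11]. With three norms, that argument leaves uncontrolled terms in which $V$ acts on only some coordinates. We avoid them by choosing the order of the coordinates adaptively, using an entropy inequality of Han's type [12].

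Our counterexamples use two classical devices, weight enumerators and outer (minimum-phase) functions. The idea of using harmonic measure to beat a product example in an $L^1$ concentration problem comes from work on the sign uncertainty principle [13], in particular OpenAI's 2026 analysis of the Cohn–Elkies bound (cited from memory). No result of that work is used.

## II. MAIN RESULT

We write $H$ for Shannon entropy and $h$ for binary entropy. For $u\neq0$, let $E_p(u)$ be the entropy of the probability vector $(|u_i|^p/\|u\|_p^p)_i$. Recall that the operator norm $\|A\|_{1\to p}$ is the largest $l_p$ norm of a column of $A$.

The first proposition applies to every orthogonal matrix. It turns an inequality in dimension $d$ into one in dimension $d^n$.

**Proposition 2:** Let $V$ be an orthogonal $d\times d$ matrix. Suppose that $p>1$, $\kappa\ge0$ and $g\in\mathbb R$ satisfy

$$\log\frac{\|Vu\|_1}{\|u\|_p}+\kappa E_p(u)\ge g\qquad\text{for all } u\in\mathbb R^d\setminus\{0\}. \tag{2}$$

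Put

$$b=\log\|V\|_{1\to1},\qquad \eta=\log\|V^{-1}\|_{1\to p},\qquad K=\frac{\kappa p}{p-1}.$$

For integers $1\le r\le n$, let

$$B=(n/r)^K,\qquad \Gamma=(n-r)\bigl(b-B(b-g)\bigr)-r\eta .$$

Then every $v\in\mathbb R^{d^n}$ satisfies

$$\|v\|_p\le e^{-\Gamma/B}\,\|v\|_1^{1-1/B}\,\|V^{\otimes n}v\|_1^{1/B}. \tag{3}$$

*Proof:* Taking a coordinate vector in (2) shows that $g\le b$.

We first select a coordinate. Let $v\ne0$ be indexed by words in $\{1,\dots,d\}^m$, and set

$$\xi=\log\bigl(\|v\|_1/\|v\|_p\bigr)\ge0 .$$

Let $X=(X_1,\dots,X_m)$ be a random word with law $\mathsf P=|v|^p/\|v\|_p^p$. Jensen's inequality gives

$$e^{\xi}=\mathbb E\,\mathsf P(X)^{1/p-1}\ge e^{(1-1/p)H(X)}.$$

Write $X_{-j}$ for $X$ with its $j$th letter deleted. Then

$$\sum_j H(X_j\mid X_{-j})\le\sum_j H(X_j\mid X_1,\dots,X_{j-1})=H(X).$$

Hence some $j$ satisfies

$$\kappa H(X_j\mid X_{-j})\le K\xi/m. \tag{4}$$

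Since $V^{\otimes m}$ commutes with permutations of the $m$ positions, we may take $j=1$.

For a word $z$ of length $m-1$, put $u_z=v(\cdot,z)\in\mathbb R^d$ and $\pi_z=\|u_z\|_p^p/\|v\|_p^p$. Define vectors $w_1,\dots,w_d$ by $w_y(z)=(Vu_z)_y$. Then

$$\|V^{\otimes m}v\|_1=\sum_y\|V^{\otimes(m-1)}w_y\|_1,\qquad \sum_y\|w_y\|_1\le e^b\|v\|_1. \tag{5}$$

The triangle inequality in $l_p$ and Jensen's inequality give

$$\sum_y\|w_y\|_p\ge\Bigl(\sum_z\|Vu_z\|_1^p\Bigr)^{1/p}\ge\|v\|_p\exp\Bigl(\sum_{z:\,\pi_z>0}\pi_z\log\frac{\|Vu_z\|_1}{\|u_z\|_p}\Bigr).$$

As $\sum_z\pi_zE_p(u_z)=H(X_1\mid X_{-1})$, it follows from (2) and (4) that

$$\sum_y\|w_y\|_p\ge e^{\,g-K\xi/m}\|v\|_p. \tag{6}$$

Now let $B_r=1$ and $B_m=(1+K/m)B_{m-1}$ for $r<m\le n$. Then

$$1\le B_m\le\exp\Bigl(K\sum_{r<i\le n}\frac1i\Bigr)\le B .$$

Put $\Gamma_m=(m-r)(b-B(b-g))-r\eta$. We claim that, for $r\le m\le n$ and all nonzero $v\in\mathbb R^{d^m}$,

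$$\|V^{\otimes m}v\|_1\ge e^{\Gamma_m}\,\|v\|_p^{B_m}\,\|v\|_1^{1-B_m}. \tag{7}$$

For $m=r$ this holds because every column of $(V^{-1})^{\otimes r}$ has $l_p$ norm at most $e^{r\eta}$.

Assume (7) for $m-1$ and abbreviate $A=B_{m-1}$. Apply it to each nonzero $w_y$, and then use Hölder's inequality, (5) and (6):

$$\begin{aligned}
\|V^{\otimes m}v\|_1&\ge e^{\Gamma_{m-1}}\sum_{y:\,w_y\ne0}\frac{\|w_y\|_p^{A}}{\|w_y\|_1^{A-1}}
\ \ge\ e^{\Gamma_{m-1}}\frac{\bigl(\sum_y\|w_y\|_p\bigr)^{A}}{\bigl(\sum_y\|w_y\|_1\bigr)^{A-1}}\\
&\ge\|v\|_1\exp\Bigl(\Gamma_{m-1}+b-A(b-g)-A\Bigl(1+\frac Km\Bigr)\xi\Bigr)\\
&\ge\|v\|_1\exp(\Gamma_m-B_m\xi).
\end{aligned}$$

This is (7). Finally, since $\xi\ge0$, we may replace $B_n$ by $B$ in (7), which gives (3). ∎

From now on, $G$ is a fixed real skew-symmetric $d\times d$ matrix. We denote by $\alpha$ and $\beta$ the smallest and largest $l_1$ norms of its columns, and we assume $\alpha>0$. Put

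$$V=e^{\theta G}=I+\theta G+O(\theta^2),\qquad \ell=\log(1/\theta).$$

The symbols $o(\cdot)$ and $O(\cdot)$ refer to $\theta\to0$. They are uniform in $n$ and in the vectors involved.

**Proposition 3:** There is a constant $c>0$, depending only on $\beta/\alpha$, such that

$$\tau_-(V)\ge(c\alpha-o(1))\,\theta\ell .$$

If $\alpha=\beta$, one can take $c=1/36$.

*Proof:* Fix $\lambda>0$ and choose

$$\sigma=e^{-\lambda},\qquad p=1+\frac\lambda\ell,\qquad \kappa=\frac{1+e^\lambda}{\ell}. \tag{8}$$

Thus $\theta^p=\sigma\theta$. Since $G$ has zero diagonal,

$$b=\beta\theta+o(\theta),\qquad \eta=\sigma\beta\theta+o(\theta),\qquad K\to K_0:=\frac{1+e^\lambda}{\lambda}.$$

We show that (2) holds with $g=\alpha\theta-o(\theta)$. Scale $u$ so that an entry of largest modulus is $u_i=1$, and put

$$\rho=\sum_{y\ne i}|u_y|,\qquad \nu=\sum_{y\ne i}|u_y|^p .$$

Then

$$d^{1-p}\rho^p\le\nu\le\rho^p,\qquad \nu\le\rho\le d-1,\qquad \log\|u\|_p\le\nu,\qquad E_p(u)\ge h\Bigl(\frac{\nu}{1+\nu}\Bigr).$$

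Suppose first that $\rho\le2\beta\theta$. Then $Vu=u+\theta Ge_i+O(\theta^2)$, so

$$\log\|Vu\|_1\ge\alpha\theta-\rho-O(\theta^2). \tag{9}$$

If $\rho\le\theta/\ell$, both $\rho$ and $\nu$ are $o(\theta)$, and (2) follows. If $\theta/\ell<\rho\le2\beta\theta$, then $\nu=(1+o(1))\sigma\rho$ and $\log(1/\nu)=(1+o(1))\ell$. Therefore

$$\kappa E_p(u)\ge(1-o(1))(1+\sigma)\rho=\rho+\nu-o(\theta),$$

and (2) again follows from (9).

Suppose next that $\rho>2\beta\theta$. Then $\nu/(1+\nu)$ lies between $(2-o(1))\sigma\beta\theta$ and $1-1/d$. By concavity of $h$,

$$\kappa E_p(u)\ge2(1+\sigma)\beta\theta-o(\theta).$$

The first term in (2) is at least $-\eta$. The sum is therefore at least $2\beta\theta-o(\theta)$, which establishes (2) in this case too.

Fix $0<a<1$ and apply Proposition 2 with $r=\lceil an\rceil$. As $n\to\infty$, the quotient $\Gamma/(nB)$ tends to $(C+o(1))\theta$, where

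$$C=a^{K_0}\Bigl[(1-a)\bigl(\beta-a^{-K_0}(\beta-\alpha)\bigr)-a\sigma\beta\Bigr]. \tag{10}$$

The same argument applies to $V^{-1}=e^{-\theta G}$. Thus, for small $\theta$ and large $n$, each half of a null vector $x=(v,V^{\otimes n}v)$ has $l_p$ norm at most $e^{-(C-o(1))\theta n}\|x\|_1$. Hölder's inequality gives

$$\Theta_L(x)\le L^{1-1/p}\frac{\|x\|_p}{\|x\|_1}\le2L^{\lambda/\ell}e^{-(C-o(1))\theta n}. \tag{11}$$

By (1), $\tau_-(V)\ge(C/\lambda-o(1))\theta\ell$ whenever $C>0$.

It remains to choose $\lambda$ and $a$. If $\alpha=\beta$, take $\lambda=3/2$ and $a=2/3$. Then

$$\frac{C}{\lambda\alpha}=\frac{a^{K_0}\bigl(1-(1+\sigma)a\bigr)}{\lambda}=0.02796\ldots>\frac1{36}.$$

In general, choose $0<\delta\le1$ with $e^\delta(\beta-\alpha)\le\beta-\alpha/2$, and take $a=e^{-\delta/K_0}$. Since $K_0\ge1$, we have $1-a\ge\delta/(2K_0)$. Hence

$$C\ge\frac{e^{-\delta}}{K_0}\Bigl(\frac{\delta\alpha}{4}-\frac{(1+\sigma)\beta}{\lambda}\Bigr),$$

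which is positive for large $\lambda$. These choices depend only on $\beta/\alpha$. ∎

We turn to counterexamples. The vector $v$ used in [1] is a Kronecker product of $n$ vectors. For small $\theta$, vectors of that form are no longer extremal.

**Proposition 4:** For every $\varepsilon>0$ there is a $\theta_0>0$ such that, for each fixed $0<\theta<\theta_0$, the following hold as $n\to\infty$.

(a) There are null vectors $x=(v,V^{\otimes n}v)$ and integers $L$ with

$$\log L\le\Bigl(\frac12-\frac1\pi+4\varepsilon\Bigr)\alpha\theta\ell n\qquad\text{and}\qquad\Theta_L(x)\to1 .$$

(b) If $v=u_1\otimes\dots\otimes u_n\neq0$ and $\log L\le(\frac12-\varepsilon)\alpha\theta\ell n$, then $\Theta_L(v,V^{\otimes n}v)\to0$, uniformly in the $u_j$.

*Proof:* (a) The function

$$q_0(\varphi)=\frac{\max(0,-\cos\varphi)}{1-\cos\varphi},\qquad q_0(0)=0,$$

is continuous and even, with mean value

$$\frac1{2\pi}\int_{-\pi/2}^{\pi/2}\frac{\cos t}{1+\cos t}\,dt=\frac12-\frac1\pi .$$

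Choose an even trigonometric polynomial $q>q_0$ with mean $\mu<\frac12-\frac1\pi+\varepsilon$. Let $F(\zeta)=\sum_jf_j\zeta^j$ be the real polynomial with

$$\operatorname{Re}F(e^{i\varphi})=-(1-\cos\varphi)\,q(\varphi).$$

Then $F(1)=0$, so

$$q(\varphi)=\sum_jf_j\,\frac{1-\cos j\varphi}{1-\cos\varphi}.$$

The $j$th fraction has mean $j$, and therefore $F'(1)=\mu$.

On the unit circle, $\operatorname{Re}F<0$ except at $\zeta=1$, where its radial derivative is $\mu$. Treating a neighborhood of $1$ and its complement separately, we obtain, for all small $\delta>0$,

$$\operatorname{Re}F(\zeta)\le(\mu+\varepsilon/2)\delta\qquad(|\zeta|=e^\delta).$$

Also, $q>q_0$ gives $\operatorname{Re}F(\zeta)<\operatorname{Re}\zeta$ on the unit circle. By the maximum principle and continuity, we can fix $\delta$ and $\omega>0$ so that, in addition,

$$\operatorname{Re}F(\zeta)\le\operatorname{Re}\zeta-2\omega\qquad(|\zeta|\le e^\delta).$$

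Let $Q=1+F/J$. Since $J\log|Q|\le\operatorname{Re}F+|F|^2/(2J)$, a sufficiently large fixed $J$ gives

$$J\log|Q(\zeta)|\le(\mu+\varepsilon)\delta\qquad(|\zeta|=e^\delta), \tag{12}$$

$$J\log|Q(\zeta)|\le\operatorname{Re}\zeta-\omega\qquad(|\zeta|\le e^\delta). \tag{13}$$

None of these choices depends on $\theta$ or $n$.

Put $t=\alpha\theta n$ and $m=\lfloor Jt\rfloor$, and write $Q^m=\sum_jc_j\zeta^j$. For small $\theta$ this polynomial has degree at most $n$. Cauchy's estimate and (12) give $|c_j|\le e^{\delta((\mu+\varepsilon)t-j)}$, while $Q(1)=1$. With $k=(\mu+2\varepsilon)t$, we conclude that

$$\sum_j|c_j|\ge1,\qquad \sum_{j>k}|c_j|\to0. \tag{14}$$

Call a vector indexed by $\{1,\dots,d\}^n$ *symmetric* if it is invariant under permutations of the $n$ positions. The map

$$v\mapsto P_v(z)=\sum_{y_1,\dots,y_n}v(y_1,\dots,y_n)\,z_{y_1}\cdots z_{y_n}$$

identifies symmetric vectors with homogeneous polynomials of degree $n$ in $d$ variables. It carries $\|v\|_1$ to the sum of the moduli of the coefficients. It carries $V^{\otimes n}v$ to $P_v(V^Tz)$.

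Assume that the first column of $G$ has $l_1$ norm $\alpha$. The linear form $\Lambda(z)=\alpha^{-1}\sum_yG_{y1}z_y$ does not involve $z_1$, and the moduli of the coefficients of each power $\Lambda^j$ sum to $1$. Define the symmetric vector $v$ by

$$P_v(z)=z_1^n\,Q\bigl(-\Lambda(z)/z_1\bigr)^m .$$

The $l_1$ mass of $v$ on words with exactly $j$ letters different from $1$ is then $|c_j|$.

To estimate $V^{\otimes n}v$, let $|z_1|=\dots=|z_d|=1$. Put $\zeta=-\Lambda(z)/z_1$ and $z'=V^Tz$. Then $|\zeta|\le1$ and

$$z_1'=z_1\bigl(1-\alpha\theta\zeta+O(\theta^2)\bigr),\qquad -\Lambda(z')/z_1'=\zeta+O(\theta).$$

For small $\theta$, (13) yields

$$\begin{aligned}\log|P_v(V^Tz)|&\le-t\operatorname{Re}\zeta+t(\operatorname{Re}\zeta-\omega)+O(n\theta^2)+O(1)\\&\le-\omega t/2+O(1).\end{aligned}$$

Each of the at most $(n+1)^d$ coefficients is bounded by the maximum modulus on this torus. Hence $\|V^{\otimes n}v\|_1\to0$.

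Let $L$ be the number of words with at most $k$ letters different from $1$. By (14), $\Theta_L(x)\to1$. Finally,

$$\log L\le nh(k/n)+k\log d=(\mu+2\varepsilon+o(1))\,\alpha\theta\ell n,$$

which proves (a).

(b) Take $p$ and $\sigma$ as in (8), and let $s=(1-\sigma)/2$. We claim that every $u\ne0$ satisfies

$$(1-s)\log\|u\|_1+s\log\|Vu\|_1-\log\|u\|_p\ge s\alpha\theta-o(\theta). \tag{15}$$

Normalize $u$ as in Proposition 3. If $\rho\le2\beta\theta$, then $\nu=\sigma\rho+o(\theta)$. By (9), the left side of (15) is at least

$$s\alpha\theta+(1-2s-\sigma)\rho-o(\theta)=s\alpha\theta-o(\theta).$$

If $2\beta\theta<\rho\le d-1$, the left side is at least $f(\rho)-s\beta\theta-o(\theta)$, where

$$f(\rho)=\log(1+\rho)-\tfrac1p\log(1+\rho^p).$$

This function increases on $[0,1]$ and satisfies $f(1/\rho)=f(\rho)$. For small $\theta$ we therefore have $f(\rho)\ge f(2\beta\theta)=4s\beta\theta+o(\theta)$, and (15) follows.

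Sum (15) over the factors of $v$. Do the same for the factors of $V^{\otimes n}v$, with $V^{-1}$ in place of $V$. This gives (11) with $C=s\alpha$. Since $s/\lambda\to1/2$ as $\lambda\to0$, a sufficiently small fixed $\lambda$ proves (b). ∎

The last proposition locates the other thresholds for $R_\theta$. Part (a) uses the entropic method of [10], [11]. Part (c) concerns the following sufficient condition for $L\le L(U)$, due to Juditsky and Nemirovski [8]:

$$\text{for some matrix } Y,\ \text{ every column } y \text{ of } I-Y^TD \text{ has } S_L(y)<\tfrac12 . \tag{16}$$

**Proposition 5:** Let $0<\theta\le\pi/4$, $U=R_\theta^{\otimes n}$ and $N=2^n$.

(a) $\tau_-(R_\theta)\ge\sin^2\theta\,\log2$.

(b) If $\tau>h(\sin^2(\theta/2))$, there are vectors $\gamma$ with $\|\gamma\|_0\le e^{\tau n}$, $\|\gamma\|_2=1$ and $\|D\gamma\|_2\to0$. So no restricted isometry bound with a fixed constant below $1$ holds at this order.

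(c) Condition (16) fails for $L\ge2(1+\tan(\theta/2))^n$.

(d) Every $\gamma$ with $\|\gamma\|_0<\sqrt N$ is the unique solution of $(P_0)$ for $S=D\gamma$.

*Proof:* (a) For $u=(\cos\varphi,\sin\varphi)$ we have $R_\theta u=(\cos(\theta-\varphi),\sin(\theta-\varphi))$. The inequality $h(t)\ge4t(1-t)\log2$ [14] gives

$$E_2(u)+E_2(R_\theta u)\ge\bigl(\sin^22\varphi+\sin^2(2\theta-2\varphi)\bigr)\log2\ge2\sin^2\theta\,\log2 .$$

Let $p<2<p'$ be conjugate exponents and put $s=1/p-1/2$. The quantity $s^{-1}\log(\|u\|_p/\|R_\theta u\|_{p'})$ is a sum of two Rényi entropies. As $p\to2$, it tends uniformly to $E_2(u)+E_2(R_\theta u)$.

Given $0<\tau<\tau'<\sin^2\theta\log2$, we can therefore fix $p$ with $\|R_\theta\|_{p\to p'}\le e^{-2s\tau'}$. Minkowski's inequality gives $\|U\|_{p\to p'}\le e^{-2s\tau'n}$ [9]. For $k=\lceil e^{\tau n}\rceil$ and large $n$, every $k\times k$ submatrix of $U$ thus has spectral norm at most $k^{2s}e^{-2s\tau'n}<1/2$.

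Let $x=(v,w)$, where $w=Uv$ and $\|v\|_2=1$. Deleting the $k$ largest entries of $v$ leaves a vector of $l_2$ norm at most $\|v\|_1/(2\sqrt k)$, and likewise for $w$. Consequently

$$1=\langle w,Uv\rangle<\frac12+\frac{\|x\|_1}{2\sqrt k}.$$

So $\|x\|_1>\sqrt k$. As $S_L(x)\le\sqrt{2L}$, we get $\Theta_L(x)<1/2$ for $L\le k/8$.

(b) The vector $u=(\cos(\theta/2),\sin(\theta/2))$ is fixed by $R_\theta$, so $(u^{\otimes n},u^{\otimes n})$ is a null vector. By the weak law of large numbers, all but a vanishing part of its energy lies on at most $e^{\tau n}$ entries. Truncate to these entries, normalize, and use $\|D\|_{2\to2}=\sqrt2$.

(c) Put

$$t=\tan(\theta/2),\qquad W=\begin{bmatrix}1&-t\\ t&1\end{bmatrix}^{\otimes n},\qquad Z=\begin{bmatrix}1&0\\0&-1\end{bmatrix}^{\otimes n},\qquad X=\begin{bmatrix}W&WZ\\ WZ&W\end{bmatrix}.$$

Then $UW=WZ$, so $DX=0$. For every $Y$, it follows that

$$\operatorname{tr}\bigl((I-Y^TD)X\bigr)=\operatorname{tr}X=2N .$$

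Each row of $X$ has $l_\infty$ norm $1$ and $l_1$ norm $2(1+t)^n\le L$. Its inner product with any vector $y$ is therefore at most $S_L(y)$. Hence one of the $2N$ columns $y$ of $I-Y^TD$ has $S_L(y)\ge1$.

(d) We show by induction that $\|v\|_0\|Uv\|_0\ge2^n$ for $v\neq0$. The case $n=0$ is trivial. Split $v=(v_0,v_1)$ and let $U'=R_\theta^{\otimes(n-1)}$.

If only one half $v_i$ is nonzero, then $\|Uv\|_0=2\|U'v_i\|_0$. Otherwise, let $v_i$ be the sparser half. Then $\|v\|_0\ge2\|v_i\|_0$, and invertibility of $R_\theta$ gives $\|Uv\|_0\ge\|U'v_i\|_0$. In both cases the induction hypothesis for $v_i$ gives the claim.

Every nonzero null vector thus has at least $2\sqrt N$ nonzero entries, which implies (d). ∎

Together, Propositions 3–5 answer the question of Section I.

**Theorem 6:**

(a) Let $G$ be a fixed real skew-symmetric matrix whose columns have smallest $l_1$ norm $\alpha>0$ and largest $l_1$ norm $\beta$. Then

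$$c\,\alpha\le\liminf_{\theta\downarrow0}\frac{\tau_-(e^{\theta G})}{\theta\log(1/\theta)}\le\limsup_{\theta\downarrow0}\frac{\tau_+(e^{\theta G})}{\theta\log(1/\theta)}\le\Bigl(\frac12-\frac1\pi\Bigr)\alpha .$$

Here $c>0$ depends only on $\beta/\alpha$, and one can take $c=1/36$ when $\alpha=\beta$.

(b) There are absolute constants $c_1,c_2>0$ such that, for all $0<\theta\le\pi/4$,

$$c_1\,\theta\log(1/\theta)\le\tau_-(R_\theta)\le\tau_+(R_\theta)\le c_2\,\theta\log(1/\theta).$$

(c) For $0<\theta<\pi/4$, the exponent $\tau_-(R_\theta)$ is strictly larger than the EB exponent $\log(1/\cos\theta)$.

*Proof:* Part (a) follows from Proposition 3, Proposition 4(a) and (1).

Changing the sign of the second column of $R_\theta$ gives $e^{\theta G}$ with $G=\left[\begin{smallmatrix}0&-1\\1&0\end{smallmatrix}\right]$, for which $\alpha=\beta=1$. This proves (b) for $\theta$ below an absolute constant. For the remaining angles, use $\log(1/\cos\theta)\le\tau_-\le\tau_+\le\log2$.

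For (c), the strictly convex function $-\frac12\log(1-y)$ agrees with $y\log2$ at $y=0$ and $y=1/2$, so it is smaller between them. Take $y=\sin^2\theta$ and apply Proposition 5(a). ∎

## III. CONCLUSION

Among the matrices $R_\theta$ with $0<\theta\le\pi/4$, the one chosen by FN is the only one whose Kronecker powers have the recovery exponent predicted by coherence. Across the family the exponent has order $\theta\log(1/\theta)$. For small angles it lies far above the range of restricted isometry and far below the range of uniqueness, and Kronecker products of vectors are no longer the worst null vectors.

We have determined the order of the exponent, not its exact value. It remains open whether $\tau_-=\tau_+$, and whether $1/2-1/\pi$ is the correct constant as $\theta\to0$.

## REFERENCES

[1] A. Feuer and A. Nemirovski, "On sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 49, pp. 1579–1581, 2003.

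[2] M. Elad and A. M. Bruckstein, "A generalized uncertainty principle and sparse representation in pairs of bases," *IEEE Trans. Inform. Theory*, vol. 48, pp. 2558–2567, 2002.

[3] D. L. Donoho and X. Huo, "Uncertainty principles and ideal atomic decomposition," *IEEE Trans. Inform. Theory*, vol. 47, pp. 2845–2862, 2001.

[4] S. Foucart and H. Rauhut, *A Mathematical Introduction to Compressive Sensing*. Birkhäuser, 2013.

[5] P. L. Dragotti and Y. M. Lu, "On sparse representation in Fourier and local bases," *IEEE Trans. Inform. Theory*, vol. 60, 2014; arXiv:1310.6011.

[6] S. Jokar and V. Mehrmann, "Sparse solutions to underdetermined Kronecker product systems," *Linear Algebra Appl.*, vol. 431, pp. 2437–2447, 2009.

[7] M. F. Duarte and R. G. Baraniuk, "Kronecker compressive sensing," *IEEE Trans. Image Process.*, vol. 21, pp. 494–504, 2012.

[8] A. Juditsky and A. Nemirovski, "On verifiable sufficient conditions for sparse signal recovery via $\ell_1$ minimization," *Math. Program. Ser. B*, vol. 127, pp. 57–88, 2011.

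[9] W. Beckner, "Inequalities in Fourier analysis," *Ann. of Math.*, vol. 102, pp. 159–182, 1975.

[10] H. Maassen and J. B. M. Uffink, "Generalized entropic uncertainty relations," *Phys. Rev. Lett.*, vol. 60, pp. 1103–1106, 1988.

[11] R. Schwonnek, "Additivity of entropic uncertainty relations," *Quantum*, vol. 2, art. 59, 2018.

[12] T. S. Han, "Nonnegative entropy measures of multivariate symmetric correlations," *Inform. Control*, vol. 36, pp. 133–156, 1978.

[13] J. Bourgain, L. Clozel, and J.-P. Kahane, "Principe d'Heisenberg et fonctions positives," *Ann. Inst. Fourier*, vol. 60, pp. 1215–1232, 2010.

[14] F. Topsøe, "Bounds for entropy and divergence for distributions over a two-element set," *J. Inequal. Pure Appl. Math.*, vol. 2, no. 2, 2001.
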